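# One Sketch for All Kernels: Quantized Random Projections Are Universally Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Li (2021) showed how one set of quantized random projections (QRPs) can be reused for every bandwidth of the Gaussian kernel. Kernels are often selected from much larger classes, involving a learned metric, a change of basis, or an arbitrary spectral measure. One might expect each class to need a sketch designed for it.

We prove that one sketch is enough. Take any class of Lipschitz kernels that is closed under rotations, and suppose that some sketch, however constructed, estimates its members from $B$ bits. Then the signs of $O(B+1)$ Gaussian projections per point do so too, with an arbitrarily small additional error. The constant depends only on the ratio of the Lipschitz constant to that error, and not on the class or the dimension $d$. We also characterize the optimal $B$ by the amount of Gaussian noise under which the kernel can still be estimated. As an application, serving all shift-invariant kernels of bounded bandwidth takes $\Theta(d/\log d)$ bits per point.

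## 1 Introduction

For $x,y\in\mathbb S^{d-1}$, a normalized shift-invariant kernel has the form

$$K(x,y)=\mathbb E_{w\sim\Psi}\cos\big(w^T(x-y)\big), \tag{1}$$

where $\Psi$ is its spectral measure. Random Fourier features (Rahimi and Recht, 2007) estimate (1) by sampling from $\Psi$, so the kernel must be known when the data are compressed.

The QRP-RFF scheme of Li and Li (2021) postpones part of this choice. It stores quantized Gaussian projections and rescales them later to obtain features for any Gaussian bandwidth. They call this property "one-sketch-for-all". It raises two questions.

- Beyond a one-parameter family, which kernels can be recovered from stored QRPs?
- How much storage is wasted, compared with the best sketch designed for the class in which the kernel will be chosen?

We answer both questions, up to constant factors at fixed accuracy, for every Lipschitz class closed under rotations. This condition says only that the class has no preferred coordinate system. Its members need not be radial, shift-invariant, or positive definite.

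Theorem 1 shows that 1-bit QRPs are optimal for all such classes simultaneously. Theorem 2 shows that the optimal size is the inverse noise variance at which the kernel can be estimated from noisy copies of $x$ and $y$, given their cosine. Statistical lower bounds therefore become lower bounds for arbitrary sketches. For bounded bandwidth and fixed small error, Theorem 3 gives the following sizes.

| Kernel chosen after sketching | Optimal bits per point |
|---|---|
| Gaussian, with any metric of rank at most $s$ | $\Theta(\sqrt s)$ |
| Laplacian, in any orthonormal basis | $\Theta(d/\log d)$ |
| Any shift-invariant kernel | $\Theta(d/\log d)$ |

### 1.1 Practical significance

Suppose that a database holds only QRPs, and that an analyst later settles on a class of kernels. Theorem 1 bounds the cost of having compressed too early. For a rotation-invariant class at fixed accuracy, advance knowledge would have saved only a constant factor in storage.

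The same holds for functions of any fixed number of points. It thus covers predictors and triplet losses as well as kernels. The result concerns storage, and we do not claim that the general decoder is fast.

## 2 Backgrounds: Sketches for Families of Queries

Fix $r\ge1$ and let $\mathcal X=(\mathbb S^{d-1})^r\subset\mathbb R^{d\times r}$. A *query* is a function $f:\mathcal X\to\mathbb R$, and a kernel is a query with $r=2$. A family $\mathcal F$ is *rotation-invariant* if $f\in\mathcal F$ implies $f(U\,\cdot)\in\mathcal F$ for every $U\in O(d)$.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm of a matrix. Transposes never involve complex conjugation. All $L^p$ norms use probability measures. Until Section 5, the positive constants $C,c$ depend only on $r$.

**Definition 1.** A $B$-bit sketch for $\mathcal F$ with error $\epsilon$ consists of a random seed $\omega$, an encoder $\mathrm{Enc}(X,\omega)\in\{0,1\}^B$, and decoders $\mathrm{Dec}_f$, such that

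$$P\big(|\mathrm{Dec}_f(\mathrm{Enc}(X,\omega),\omega)-f(X)|>\epsilon\big)\le 1/3\qquad\text{for all } f\in\mathcal F,\ X\in\mathcal X .$$

The least such $B$ is denoted by $B(\mathcal F,\epsilon)$.

The seed is free, and this benchmark encoder may inspect all $r$ points together. We assume joint measurability of all maps, including the dependence of $\mathrm{Dec}_{f(U\cdot)}$ on $U$.

**Definition 2.** Let $\Xi\in\mathbb R^{d\times r}$ have independent $N(0,1)$ entries. Let $N(f,\epsilon)$ be the least integer $n\ge1$ for which a randomized estimator, given $X+\Xi/\sqrt n$ and $X^TX$, is within $\epsilon$ of $f(X)$ with probability at least $2/3$ for every $X\in\mathcal X$. Put $N(\mathcal F,\epsilon)=\sup_{f\in\mathcal F}N(f,\epsilon)$.

**Bounds for particular families.** Sign projections estimate angles (Charikar, 2002), and optimal sketch sizes for Euclidean distances are known (Alon and Klartag, 2017; Indyk and Wagner, 2021). Closest to our setting is the vector-in-subspace problem, where a quadratic form is revealed after compression. Its one-way complexity is $\Theta(\sqrt d)$ (Raz, 1999; Gavinsky et al., 2007; Gosset and Smolin, 2018). The first row of our table is essentially this known result. Klartag and Regev (2011) and Wang (2026) treat the interactive problem. For Boolean hidden partition problems, one-way complexity has been related to polynomial degree (Doriguello and Montanaro, 2020; Bun et al., 2026).

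**General reductions.** Li, Nguyen and Woodruff (2014) convert turnstile streaming algorithms into linear sketches. Andoni, Krauthgamer and Razenshteyn (2015) convert sketches for norms into embeddings. In both cases the resulting map depends on the problem. Here it is fixed in advance.

**Borrowed tools.** We bound a message by hypercontractivity, as in Gavinsky et al. (2007) and Klartag and Regev (2011). We combine this with dimension bounds for representations, as in Ellis et al. (2024). Cancelling real noise with imaginary noise is a classical device (Stefanski, 1989). The main new step is to do this while keeping the Gram matrix exactly fixed, with an error bound at every input.

## 3 The Universal QRP Scheme

Draw independent $w_1,\dots,w_k\sim N(0,I_d)$, shared by all points. For each point $x$, store

$$\big(\mathrm{sign}(w_1^Tx),\dots,\mathrm{sign}(w_k^Tx)\big). \tag{2}$$

Any quantizer with a border at zero reveals these signs. This includes the Lloyd-Max quantizers used by Li and Li (2021). Once a query is given, decoding has three steps.

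1. Estimate $X^TX$ from disagreements between signs.
2. Form the unbiased estimates $v_i=\sqrt{\pi/2}\,w_i\,\mathrm{sign}(w_i^TX)$ of $X$.
3. Evaluate multilinear statistics of the $v_i$ that compare $f(X)$ with a grid of thresholds.

In the next two theorems, $\mathcal F$ is a rotation-invariant family of $L$-Lipschitz queries, $\epsilon,\tau>0$, and $\Lambda=2+L/\tau$.

**Theorem 1. (Universal Optimality)** *Let $0<\delta<1/2$ and*

$$k\ \ge\ C\,\Lambda^{12}\log(\Lambda/\delta)\,\big(B(\mathcal F,\epsilon)+1\big).$$

*For each $f\in\mathcal F$ there is a decoder which, for every $X\in\mathcal X$, estimates $f(X)$ from the sketches (2) of its columns, with error at most $\epsilon+\tau$ and probability at least $1-\delta$.*

The dependence on $B$ is linear, and $d$ does not appear. A union bound handles $m$ data points and $T$ candidate kernels at a further cost of $O(\log(mT))$.

**Theorem 2. (Bits and Gaussian Noise)**

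$$N(\mathcal F,\epsilon+\tau)\le C\Lambda^{12}\log\Lambda\cdot\big(B(\mathcal F,\epsilon)+1\big),\qquad B(\mathcal F,\epsilon+\tau)\le C\big(N(\mathcal F,\epsilon)+\log\Lambda\big).$$

These theorems also determine what stored QRPs reveal about a single Lipschitz kernel $K$. Rotating the $w_i$ turns a decoder for $K$ into a decoder for any rotation of $K$. Hence three quantities agree, up to the stated factors and slack in the error: the number of sign projections needed for $K$, the optimal sketch size for its rotation orbit, and $N(K,\cdot)$.

## 4 Analysis

We first turn an arbitrary sketch into a test that tolerates Gaussian noise. We then run that test on QRPs.

### 4.1 Polynomials on orthonormal frames

Let $\mathcal V_m=\{V\in\mathbb R^{m\times r}:V^TV=I\}$, with its induced Euclidean metric, uniform measure, and Laplacian $\Delta$. Let $\mathcal P_j$ consist of the restrictions of polynomials of degree at most $j$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal H_j=\mathcal P_j\ominus\mathcal P_{j-1}$. Put $\kappa=m-r-1$ and $P_t=e^{t\Delta/\kappa}$.

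We use four classical facts.

- **Hypercontractivity** (Bakry and Émery, 1985). On a compact connected manifold with Ricci curvature at least $\kappa>0$, we have $\|e^{t\Delta/\kappa}\psi\|_2\le\|\psi\|_p$ whenever $1<p\le2$ and $e^{-2t}\le p-1$.
- **Traceless tensors** (Fulton and Harris, 1991, §19.5). Each irreducible $O(m)$-constituent of the traceless tensors in $(\mathbb C^m)^{\otimes j}$ is isomorphic to the traceless part of a Schur module $\mathbb S_\lambda(\mathbb C^m)$, where $\lambda$ is a partition of $j$.
- **Peter–Weyl.** If $\pi$ is an irreducible unitary representation of a compact group and $R$ is uniform, then $\|\mathbb E_R\,g(R)\pi(R)\|\le\|g\|_2/\sqrt{\dim\pi}$.
- **Invariants** (Weyl, 1939). A polynomial in $Z$ that is invariant under all orthogonal maps $Z\mapsto RZ$ is a polynomial in $Z^TZ$.

**Lemma 1.** *Let $m\ge3r+3$.*

*(a) The operator $-\Delta/\kappa$ preserves $\mathcal H_j$, and its eigenvalues there lie in $[j,\ j+r^2j^2/\kappa]$.*

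*(b) The diffusion with semigroup $P_t$ satisfies $\mathbb E|V_t-V_0|^2\le4rt$.*

*(c) Let $1\le j\le D\le m/3$ and $p=1+j/D$. If $|g|\le1$ on $O(m)$, then*

$$\big\|\Pi_j\,\mathbb E_R\,g(R)\psi(R\,\cdot)\big\|_2\le(CD/m)^{j/2}\,\|\psi\|_p .$$

*Proof.* Let $(S_l)$ be an orthonormal basis of the symmetric $r\times r$ matrices, so that $\sum_lS_l^2=\frac{r+1}2I$. The matrices $VS_l$ form an orthonormal basis of the normal space at $V$.

Differentiating $V^TV=I$ twice gives the second fundamental form $\mathrm{II}(v,w)=-V\,\mathrm{sym}(v^Tw)$. Its trace over a tangent orthonormal basis $(e_i)$ is $-(m-\frac{r+1}2)V$. The Gauss equation gives

$$\mathrm{Ric}(v,v)=\Big(m-\frac{r+1}2\Big)|v|^2-\sum_{i,l}\langle vS_l,e_i\rangle^2\ \ge\ \kappa|v|^2 .$$

Also $\Delta V=-(m-\frac{r+1}2)V$. Since $m-\frac{r+1}2\le2\kappa$, we get $\mathbb E|V_t-V_0|^2\le2r(1-e^{-2t})$. This proves (b).

Put $\mathcal D_lq(V)=\langle VS_l,\nabla q(V)\rangle$. For a homogeneous polynomial $q$ of degree $j$, subtract the normal second derivatives from the ambient Laplacian and add the mean curvature term. This yields

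$$-\Delta q=\kappa j\,q+\sum_l\mathcal D_l^2q-\Delta_{\mathbb R^{m\times r}}\,q .$$

Thus $\Delta$ preserves each $\mathcal P_j$, and by symmetry each $\mathcal H_j$. The last term has lower degree. On symmetric coefficient tensors, each $\mathcal D_l$ is self-adjoint with norm at most $j$. Passing to $\mathcal P_j/\mathcal P_{j-1}$ proves (a).

By (a) and hypercontractivity,

$$\|\Pi_j\psi\|_2\le(D/j)^{(j+r^2j^2/\kappa)/2}\|\psi\|_p\le(CD/j)^{j/2}\|\psi\|_p ,$$

where we used $j\log(D/j)\le D\le\kappa$.

A coefficient tensor containing a factor of the identity on $\mathbb R^m$ gives a multiple of an entry of $V^TV$, so it restricts into $\mathcal P_{j-2}$. Every irreducible constituent of $\mathcal H_j$ therefore occurs among the traceless tensors of order $j$. It thus contains a copy of $\mathbb S_\lambda(E)$, where $E\subset\mathbb C^m$ is an isotropic subspace of dimension $\lfloor m/2\rfloor$. Counting tableaux with distinct entries shows that its dimension is at least

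$$\binom{\lfloor m/2\rfloor}{j}\ge\Big(\frac m{3j}\Big)^j.$$

The Peter–Weyl bound now proves (c). ∎

We also need to control polynomials at complex points. Suppose that $q$ is a polynomial of degree at most $j$ on $\mathbb C^\ell$, with values in a normed space, and that $\|q\|\le1$ on the real unit ball. Then

$$\|q(z)\|\le\big(C_\ell(1+|z|)\big)^j. \tag{3}$$

To see this, expand $q$ in products of Chebyshev polynomials on $[-\ell^{-1/2},\ell^{-1/2}]^\ell$. There are at most $(\ell+1)^j$ coefficients, each of norm at most $2^\ell$, and $|T_i(w)|\le(1+2|w|)^i$.

**Averages over slices.** Let $W\in\mathbb R^{m\times\ell}$ have orthonormal columns, with $m\ge\ell+r$ and $\ell\le 2r$. Let $q$ be a polynomial of degree at most $j$ on $\mathbb C^{m\times r}$. Average $q(RZ)$ over the orthogonal $R$ that fix $W$.

By the theorem on invariants, this average is a polynomial in $S=W^TZ$ and $Z^TZ-S^TS$. For complex $Z$ with $Z^TZ=I$, it is therefore a polynomial of degree at most $j$ in $S$ alone. Denote it by $(Q_Sq)(W)$.

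For real $S$ with $\|S\|\le1$, this is the mean of $q$ over $\{V\in\mathcal V_m:W^TV=S\}$. So $Q_Sq$ depends only on the restriction of $q$ to $\mathcal V_m$. For these $S$, Jensen's inequality gives $\|Q_Sq\|_2\le\|q\|_2$, with $W$ uniform. By (3), for all complex $S$,

$$\|Q_Sq\|_2\le\big(C(1+|S|)\big)^j\,\|q\|_2 . \tag{4}$$

### 4.2 Averaging at complex points

The loss in (3) is exponential in the degree. A small Gaussian average removes this loss near the real domain.

**Lemma 2.** *Let $\ell=r^2$. Let $q(a,s)$ be a polynomial of degree at most $D\ge1$ on $\mathbb C^\ell\times\mathbb C^\ell$, with values in a Hilbert space. Suppose that $\|q(a,s)\|\le1$ for all real $|a|\le1$ and all complex $|s|\le1$. Let $\sigma=c_0/\sqrt D$, with $c_0=c_0(r)$ small enough, and let $G\sim N(0,I_\ell)$.*

*For complex vectors $a_0,s_0$ and complex matrices $M,M'$ with $|s_0|\le1/2$ and $\|M'\|\le1$,*

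$$\big\|\mathbb E\,q(a_0+\sigma MG,\ s_0+\sigma M'G)\big\|\le Ce^{CDu^2},\qquad u=|a_0|+\|M-I\| .$$

*Proof.* By (3), $\|q(a,s)\|\le e^{CD(1+|a|+|s|)}$ everywhere. If $u\ge1/10$, the claim follows from this bound and $\mathbb Ee^{\lambda|G|}\le Ce^{\lambda^2}$.

Suppose that $u<1/10$. Put $\varrho(z)=(2\pi)^{-\ell/2}e^{-z^Tz/2}$. The expectation equals

$$\frac1{\det M}\int_{\mathbb R^\ell}q\big(\sigma x,\ s_0+M'M^{-1}(\sigma x-a_0)\big)\ \varrho\big(M^{-1}(x-a_0/\sigma)\big)\,dx .$$

For real $M$ and $a_0$ this is a change of variables. For complex ones, $\|M^{-1}-I\|\le1/9$ gives

$$\big|\varrho\big(M^{-1}(x-a_0/\sigma)\big)\big|\le\exp\big(-|x|^2/4+C|a_0|^2/\sigma^2\big).$$

Both sides are therefore holomorphic in $(M,a_0)$ for $\|M-I\|<1/10$, and the identity extends.

If $\sigma|x|\le1/4$, both arguments of $q$ have norm at most one and the first is real, so $\|q\|\le1$. Otherwise $\|q\|\le e^{CD\sigma^2|x|^2}\le e^{|x|^2/8}$, by the choice of $c_0$. Integration finishes the proof. ∎

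### 4.3 From an arbitrary sketch to Gaussian noise

Call $F:\mathcal V_d\to[0,1]$ a *$B$-bit acceptance function* if

$$F(V)=\mathbb E_{\omega,U}\sum_{\nu=1}^{2^B}g_\nu(U,\omega)\,\varphi_\nu(UV,\omega). \tag{5}$$

Here $U$ is uniform on $O(d)$ and independent of $\omega$, we have $0\le g_\nu\le1$, and the $\varphi_\nu(\cdot,\omega)$ are the indicators of a partition of $\mathcal V_d$. We omit $\omega$ below, since all bounds hold for each of its values.

**Proposition 1.** *There is $\beta=\beta(r)\in(0,1/10)$ with the following property. For every $B$-bit acceptance function $F$ with $B\ge1$, and every $0<\alpha<1$, there are an integer $1\le n\le CB\alpha^{-8}$ and a test $h:\mathbb R^{d\times r}\to\{0,1\}$ such that*

$$P\big(h(X+\Xi/\sqrt n)\ne b\big)\le1/10$$

*whenever $X\in\mathcal V_d$, $b\in\{0,1\}$, and $|F(V)-b|\le\beta$ for all $V\in\mathcal V_d$ with $|V-X|\le\alpha$.*

*Proof.* We choose $\beta$ at the end. Set

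$$t=\frac{\beta\alpha^2}{16r},\qquad D=\Big\lceil\frac{B+\log(1/\beta)}t\Big\rceil,\qquad\eta=\frac{\alpha^2}{24r},\qquad n_0=\Big\lceil\frac{C_*D}{\eta^2}\Big\rceil ,$$

where $C_*$ is large in terms of $r$ and $\beta$.

If $n_0>d$, take $n=\lceil40dr/\alpha^2\rceil\le CB\alpha^{-8}$. By Markov's inequality, the frame $V$ nearest to the observation is within $\alpha$ of $X$ with probability at least $0.9$. The test $\mathbf 1\{F(V)>1/2\}$ then works.

From now on let $n=n_0\le d$. For large $C_*$, Lemma 1 applies with $m=d$ and with $m=d-r$.

**Step 1: a polynomial approximation.** Put $\psi_\nu=\sum_{j\le D}\Pi_jP_t\varphi_\nu$. Define $F_1\in\mathcal P_D$ by substituting $\psi_\nu$ for $\varphi_\nu$ in (5). Lemma 1(a) gives

$$\sum_\nu\|\psi_\nu-P_t\varphi_\nu\|_2\le e^{-tD}\,2^{B/2}\le\beta .$$

The semigroup commutes with rotations, and $UV$ is uniform for each $V$. Hence $|F_1-P_tF|\le\beta$ everywhere. By Lemma 1(b), the diffusion moves farther than $\alpha/2$ with probability at most $\beta$. Therefore

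$$|F_1(V)-b|\le3\beta\qquad\text{if }|V-X|\le\alpha/2. \tag{6}$$

For $p=1+j/D\le2$, Hölder's inequality and $B\le D$ give

$$\sum_\nu\|\psi_\nu\|_p\le2^{B(1-1/p)}+\beta\le2^j+1. \tag{7}$$

**Step 2: flatness in directions orthogonal to $X$.** Let $\mathcal V'\cong\mathcal V_{d-r}$ be the set of frames orthogonal to $X$. For complex $r\times r$ matrices $A,S$, define $q(A,S)\in L^2(\mathcal V')$ by

$$q(A,S)(\Theta)=\big(Q_{\binom AS}F_1\big)([X,\Theta]).$$

This is a polynomial of degree at most $D$ in $(A,S)$. Put $s_*=40r\sqrt{d/n}$. We claim that

$$\big\|q\big((1-2\eta)I+\eta a,\ s_*s\big)-b\big\|_2\le4\beta\qquad\text{for real }|a|\le1\text{ and complex }|s|\le1. \tag{8}$$

Let $A=(1-2\eta)I+\eta a$ and $A'=(I-A^TA)^{1/2}$. Then $\|A\|\le1-\eta$ and $\|A'^{-1}\|\le\eta^{-1/2}$. For $Y\in\mathcal V'$, put $F_A(Y)=F_1(XA+YA')$. The argument is a frame, and its squared distance from $X$ is $2\,\mathrm{tr}(I-A)\le6r\eta=\alpha^2/4$. So (6) gives $|\Pi_0F_A-b|\le3\beta$.

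In the definition of $F_1$, replace $U$ by $UR$, where $R$ is uniform among the orthogonal maps fixing $X$. This gives

$$F_A(Y)=\mathbb E_{\omega,U}\sum_\nu\mathbb E_R\,g_\nu(UR)\,\psi_\nu^U(RY),\qquad\psi_\nu^U(Y)=\psi_\nu\big(U(XA+YA')\big).$$

By Jensen's inequality, $\mathbb E_U\|\psi_\nu^U\|_p\le\|\psi_\nu\|_p$. Lemma 1(c) and (7) now imply

$$\|\Pi_jF_A\|_2\le(CD/d)^{j/2},\qquad1\le j\le D .$$

For small real $S$ we have $q(A,S)=Q_{SA'^{-1}}F_A$, where the right side is taken on $\mathcal V'$, because both sides average over the same slice. Both are polynomials in $S$, so the identity holds for all complex $S$. For $|S|\le s_*$, inequality (4) gives

$$\|q(A,S)-\Pi_0F_A\|_2\le\sum_{j\ge1}\Big(\frac{Cs_*}{\sqrt\eta}\sqrt{\frac Dd}\Big)^j\le\sum_{j\ge1}\Big(C\sqrt{\frac D{\eta n}}\Big)^j\le\beta .$$

This proves (8).

**Step 3: the test.** Given $\hat X=X+\Xi/\sqrt n$, choose uniformly two $r$-frames $Y_1,Y_2$ orthogonal to each other and to $\hat X$. Let $G$ be an independent $r\times r$ standard Gaussian matrix, and take $\sigma$ from Lemma 2. Define

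$$\zeta=\hat X+iY_2(\hat X^T\hat X)^{1/2},\qquad Z=Y_1+\zeta\big((1-2\eta)I+\eta\sigma G\big). \tag{9}$$

Since $\zeta^T\zeta=0$ and $Y_1^T\zeta=0$, we have $Z^TZ=I$ exactly. Fix a polynomial of degree at most $D$ representing $F_1$, and put

$$h_0(\hat X)=\mathbb E_{Y_1,Y_2,G}\,F_1(Z),\qquad h=\mathbf 1\{\mathrm{Re}\,h_0>1/2\}.$$

This test does not depend on $X$ or $b$.

**Step 4: its error.** Write $\hat X=XA_0+\Theta S_0$, where $\Theta S_0$ is the polar decomposition of the component orthogonal to $X$. The frame $\Theta$ is uniform on $\mathcal V'$ and independent of $(A_0,S_0)$. By Markov's inequality, with probability at least $0.95$,

$$|A_0-I|\le10r/\sqrt n,\qquad|\hat X|\le10r\sqrt{d/n}.$$

This event depends only on $(A_0,S_0)$. Fix such a pair.

Given $\hat X$, the law of $Z$ is invariant under orthogonal maps fixing $[X,\Theta]$. Hence

$$h_0(\hat X)=\mathbb E\,q(X^TZ,\Theta^TZ)(\Theta).$$

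The conditional law of the inner products $[X,\Theta]^T[Y_1,Y_2]$ does not depend on $\Theta$, as one sees by applying an orthogonal map fixing $X$. Minkowski's inequality therefore gives

$$\|h_0-b\|_{L^2(\Theta)}\le\mathbb E\,\big\|\mathbb E_G\,q(X^TZ,\Theta^TZ)-b\big\|_2 , \tag{10}$$

where the outer expectation is over those inner products.

In the coordinates $(a,s)$ of (8), the two arguments are $a_0+\sigma MG$ and $s_0+\sigma M'G$, with

$$M=X^T\zeta,\qquad a_0=\frac{X^TY_1+(1-2\eta)(M-I)}\eta,$$

$$M'=\frac{\eta\,\Theta^T\zeta}{s_*},\qquad s_0=\frac{\Theta^TY_1+(1-2\eta)\Theta^T\zeta}{s_*}.$$

Since $|\zeta|=\sqrt2\,|\hat X|$, we have $|s_0|\le1/2$ and $\|M'\|\le1$. Using $n\le d$, we also have

$$u=|a_0|+\|M-I\|\le\frac C{\eta\sqrt n}\Big(1+\sqrt d\,|X^TY_1|+\sqrt d\,|X^TY_2|\Big).$$

Each column of $Y_1$ and $Y_2$ is a uniform unit vector in a space of dimension $d-r$. The expression in parentheses is thus sub-Gaussian, with a constant depending only on $r$. For large $C_*$ it follows that $\mathbb Ee^{CDu^2}\le2$.

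Combining (8), Lemma 2 and (10) gives $\|h_0-b\|_{L^2(\Theta)}\le C_1\beta$, where $C_1$ depends on $r$ but not on $\beta$. Choose $\beta<1/10$ with $4C_1^2\beta^2\le0.05$. By Chebyshev's inequality, the total error probability is at most $0.1$. ∎

### 4.4 From Gaussian noise to unbiased measurements

**Lemma 3.** *Let $h:\mathbb R^m\to[0,1]$, $n\ge1$, and $\Phi(x)=\mathbb E\,h(x+g/\sqrt n)$, with $g$ standard Gaussian. Then $\Phi$ is $\sqrt n$-Lipschitz.*

*Let $v_1,\dots,v_k$ be i.i.d. with mean $x$, where $|x|\le R$, and with covariance at most $\nu I$, where $\nu\ge1$. If $k\ge C_R\,\nu n$, there is a statistic $\hat\Phi(v_1,\dots,v_k)$, depending only on $h,n,R,k$, with $\mathbb E(\hat\Phi-\Phi(x))^2\le10^{-4}$. The constant $C_R$ does not depend on $m$.*

*Proof.* For a homogeneous polynomial $p(u)=\sum_{|\mu|=j}a_\mu u^\mu$, put $\|p\|_*^2=\sum\mu!\,a_\mu^2$. This is $j!$ times the squared Frobenius norm of its symmetric coefficient tensor. In particular, $\|\partial_xp\|_*\le\sqrt j\,|x|\,\|p\|_*$.

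Let $\Phi_j^x$ be the degree-$j$ Taylor term of $\Phi$ at $x$. We have

$$\Phi(x+u)=\mathbb E\,h(x+g/\sqrt n)\,e^{\sqrt n\,u^Tg-n|u|^2/2}.$$

The Hermite generating function and Bessel's inequality give $\|\Phi_j^x\|_*\le n^{j/2}$ for all $x$ and $j$. The case $j=1$ is the Lipschitz bound.

Let $J=\lceil12R^2n\rceil+10$ and $p=\sum_{j\le J}\Phi_j^0$. The degree-$l$ Taylor term of $\Phi_j^0$ at $x$ is $\partial_x^{j-l}\Phi_j^0/(j-l)!$. Its norm is at most

$$n^{l/2}\binom jl^{1/2}\frac{(R\sqrt n)^{j-l}}{\sqrt{(j-l)!}}\le(4\sqrt n)^l\,2^{-j}e^{8R^2n}.$$

Here we used $z^i/\sqrt{i!}\le e^{z^2/2}$ with $z=4R\sqrt n$. Since $\Phi$ is entire, we may sum over $j>J$. This gives $|p(x)-\Phi(x)|\le10^{-3}$, and the Taylor terms of $p$ satisfy $\|p_l^x\|_*\le(5\sqrt n)^l$ for $l\ge1$.

Let $\hat\Phi$ be the U-statistic of $p$ (Hoeffding, 1948). That is, evaluate the symmetric multilinear form of each homogeneous part at distinct samples, average over all choices, and add the results.

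Substitute $v_i=x+\xi_i$. Then $\hat\Phi$ is the sum over $l$ of the U-statistics of $p_l^x$ in the centered variables $\xi_i$. Terms with different index sets are orthogonal. Thus $\mathbb E\hat\Phi=p(x)$, and for $k\ge2J$,

$$\mathrm{Var}\,\hat\Phi\le\sum_{l=1}^J\frac{\nu^l\,\|p_l^x\|_*^2}{k(k-1)\cdots(k-l+1)}\le\sum_{l\ge1}\Big(\frac{50\nu n}k\Big)^l .$$

A large $C_R$ finishes the proof. ∎

### 4.5 Proofs of the main theorems

*Proof of Theorem 1.* Taking medians of independent copies gives a sketch with error $\epsilon$ and $1\le B\le C(B(\mathcal F,\epsilon)+1)$ bits, whose failure probability is at most $\beta=\min_{r'\le r}\beta(r')$. Put $\alpha=c/\Lambda$. Let $\bar n=CB\alpha^{-8}$ bound the integer in Proposition 1 for all $r'\le r$.

Fix a threshold $\lambda$. We construct a test which, with probability at least $0.9$, outputs

$$b=1\ \text{ if }f(X)>\lambda+\epsilon+\tau/2,\qquad b=0\ \text{ if }f(X)\le\lambda-\epsilon-\tau/2. \tag{11}$$

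**Estimating the Gram matrix.** Two points at angle $\theta$ have different signs with probability $\theta/\pi$. Apply $\cos(\pi\,\cdot)$ to the observed disagreement frequencies in $C\bar n/\alpha^4$ projections. This gives a symmetric matrix $\hat\Gamma$ with unit diagonal such that, with probability at least $0.99$,

$$\|\hat\Gamma-X^TX\|\le c\,\alpha^2/\sqrt{\bar n}.$$

Condition on such a $\hat\Gamma$.

Let the columns of $J\in\mathbb R^{r\times r'}$ be orthonormal eigenvectors for its eigenvalues that are at least $\alpha^2$. Let $\Sigma$ be the diagonal matrix of those eigenvalues. Then $X'=XJ\Sigma^{-1/2}$ satisfies $\|X'^TX'-I\|\le c/\sqrt{\bar n}$. Its polar factor $V_*$ is an $r'$-frame with $|X'-V_*|\le0.01/\sqrt{\bar n}\le\alpha$.

For any $r'$-frame $V$ with $|V-V_*|\le\alpha$,

$$|V\Sigma^{1/2}J^T-X|\le\sqrt r\,|V-X'|+|X(I-JJ^T)|\le C\alpha<1 .$$

In particular, the columns of $\Sigma^{1/2}J^T$ are nonzero. Let $H$ be obtained by normalizing them. Then $VH$ is the point of $\mathcal X$ nearest to $V\Sigma^{1/2}J^T$, so $|VH-X|\le2C\alpha$. By the choice of $\alpha$, we have $|f(VH)-f(X)|\le\tau/2$.

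**Applying the given sketch.** On $r'$-frames, define

$$F(V)=P_{\omega,U}\Big(\mathrm{Dec}_{f(U^T\cdot)}\big(\mathrm{Enc}(UVH,\omega),\omega\big)>\lambda\Big).$$

This is a $B$-bit acceptance function, and the decoder inside it estimates $f(VH)$. In either case of (11), $|F-b|\le\beta$ within distance $\alpha$ of $V_*$.

Take $h$ and $n$ from Proposition 1, and define $\Phi$ as in Lemma 3. Then $|\Phi(V_*)-b|\le0.1$. The Lipschitz bound gives $|\Phi(X')-b|\le0.11$.

**Evaluating from signs.** Use fresh projections to form the matrices $v_i$ of Section 3. They have mean $X$. By Cauchy–Schwarz, $\mathbb E\langle v_i,T\rangle^2\le\frac{\pi r}2|T|^2$ for every matrix $T$.

The matrices $v_iJ\Sigma^{-1/2}$ therefore have mean $X'$ and covariance at most $C\alpha^{-2}I$, and $|X'|\le2\sqrt r$. By Lemma 3, $C\bar n/\alpha^2$ of them suffice for $\mathbf 1\{\hat\Phi>1/2\}$ to equal $b$ with probability at least $0.99$. The whole test uses $CB\alpha^{-12}$ projections.

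**Combining thresholds.** If $\epsilon\ge2\sqrt rL$, a constant estimate suffices. Otherwise, cover $[\min f-\epsilon-\tau,\ \max f+\epsilon+\tau]$ by $O(\Lambda)$ thresholds with spacing $\tau/2$.

Run all tests on each of $C\log(\Lambda/\delta)$ independent blocks of projections, and take majorities. With probability at least $1-\delta$, every answer is consistent with (11). The largest threshold with answer 1 is then within $\epsilon+\tau$ of $f(X)$. ∎

*Proof of Theorem 2.* The preceding proof used only an estimate of $X^TX$ and independent unbiased samples of $X$ with bounded covariance. In Definition 2 the Gram matrix is given. By sufficiency of the Gaussian sample mean, one can generate $k$ independent copies of $X+\Xi$ from $X+\Xi/\sqrt k$. This proves the first inequality.

For the second, note that each $X$ can be rotated into a fixed subspace of dimension $\min(r,d)$. Using a net in that subspace, the encoder finds $\tilde X\in\mathcal X$ with $|\tilde X-X|\le1/\Lambda$ whose Gram matrix belongs to a fixed set of size $\Lambda^C$. It sends this Gram matrix.

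It then transmits a noisy copy of $\tilde X$ by rejection sampling, as in Harsha et al. (2010). Put $n=3N(\mathcal F,\epsilon)$. Let $\ell$ be the likelihood ratio of $\tilde X+\Xi/\sqrt n$ with respect to $\Xi/\sqrt n$. Under the first law, $\log\ell\sim N(nr/2,nr)$. Thus $\ell$ exceeds $T=e^{nr/2+3\sqrt{nr}}$ with probability below $0.002$.

The seed supplies independent copies of $\Xi/\sqrt n$. The encoder accepts each with probability $\min(1,\ell/T)$ and sends the first accepted index. With probability at least $0.999$ this index is at most $\lceil10T\rceil$, so $Cn$ bits suffice. The accepted sample is within $0.002$ of the desired law in total variation.

The decoder splits it into three independent observations with noise variance $3/n$ and takes the median of the three estimates. Its error exceeds $\epsilon+\tau$ with probability at most $7/27+0.003<1/3$. ∎

## 5 Examples

Fix $\gamma>0$ and write $z=x-y$. The following families are rotation-invariant and $O(\gamma)$-Lipschitz.

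- $\mathcal G_s$: the kernels $e^{-z^T\Sigma z/2}$ with $0\preceq\Sigma\preceq\gamma^2I$ and $\mathrm{rank}\,\Sigma\le s\le d$.
- $\mathcal L$: the Laplacian kernels $e^{-\gamma\|Uz\|_1/\sqrt d}$ with $U\in O(d)$.
- $\mathcal S_\gamma$: all kernels (1) with $\mathbb E_\Psi\,ww^T\preceq\gamma^2I$.

**Theorem 3.** *There is $\epsilon_0(\gamma)>0$ such that, for fixed $0<\epsilon<\epsilon_0$ and all sufficiently large $s$ and $d$,*

$$B(\mathcal G_s,\epsilon)=\Theta(\sqrt s),\qquad B(\mathcal L,\epsilon)=\Theta\Big(\frac d{\log d}\Big),\qquad B(\mathcal S_\gamma,\epsilon)=\Theta\Big(\frac d{\log d}\Big).$$

*The sketch (2) attains all three orders. The constants depend only on $\gamma$ and $\epsilon$.*

*Proof.* By Theorems 1 and 2, it suffices to prove these orders for $N$ at every small fixed error.

For upper bounds, subtract the two observed columns. For lower bounds, take a unit vector $z\in\mathbb R^{d-1}$ and the pair $x=(z/2,\sqrt3/2)$, $y=(-z/2,\sqrt3/2)$. Its sum and its Gram matrix are fixed. Up to a factor of two in $n$, we may therefore work with the observation $\hat z=z+g/\sqrt n$.

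**Gaussian kernels.** The statistic $\hat z^T\Sigma\hat z-\mathrm{tr}\,\Sigma/n$ is unbiased for $z^T\Sigma z$, with variance at most $16\gamma^4/n+2\gamma^4s/n^2$. So $n=O(\sqrt s)$ suffices.

Conversely, take two disjoint blocks of $m=\lfloor(s-1)/2\rfloor$ coordinates. Let $\Sigma$ be $\gamma^2$ times the projection onto the first block. Let $z$ have independent entries $\pm m^{-1/2}$ on one block and vanish elsewhere. The kernel equals $e^{-\gamma^2/2}$ or $1$, depending on the block. In both cases, the $\chi^2$-divergence of $\hat z$ from pure noise is

$$\cosh(n/m)^m-1\le e^{n^2/(2m)}-1.$$

Distinguishing the two cases thus requires $n=\Omega(\sqrt s)$.

**Upper bound for $\mathcal S_\gamma$.** Put $R^2=2\gamma^2d/\epsilon$, so that $\Psi(|w|>R)\le\epsilon/2$. Use the real part of

$$\hat K=\int_{|w|\le R}e^{|w|^2/(2n)}\,e^{iw^T\hat z}\,d\Psi(w).$$

This is an average of debiased Fourier features, at frequencies chosen after the measurement. Its bias is at most $\epsilon/2$. Moreover,

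$$\mathrm{Var}\,\hat K=\iint_{|w|,|w'|\le R}e^{i(w-w')^Tz}\big(e^{w^Tw'/n}-1\big)\,d\Psi\,d\Psi\le\frac{\gamma^2}n+\frac{e^{R^2/n}\,\gamma^4d}{2n^2}.$$

Indeed, the linear term of the exponential contributes $n^{-1}\big|\int_{|w|\le R} we^{iw^Tz}d\Psi\big|^2\le\gamma^2/n$. The remainder is bounded using $\mathbb E(w^Tw')^2\le\gamma^4d$. For $n=\lceil2R^2/\log d\rceil$, the variance tends to zero.

**Upper bound for $\mathcal L$.** By rotation we may take $U=I$. Apply

$$|t|=\frac2\pi\int_0^\infty\frac{1-\cos\xi t}{\xi^2}\,d\xi \tag{12}$$

to $t=\sqrt d\,z_i$, and average over $i$. Restricting the integral to $[1/T,T]$ changes $\|z\|_1/\sqrt d$ by at most $3/T$. What remains is an affine function of a kernel in $\mathcal S_T$, with coefficients depending only on $T$. The previous bound applies with $T$ a large constant.

**Lower bounds for $\mathcal S_\gamma$ and $\mathcal L$.** We use two product priors, as in Lepski, Nemirovski and Spokoiny (1999), and a perturbation of the kind used in deconvolution (Fan, 1991).

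Let $p(t)\propto(1+t^2/3)^{-3}$. This density has variance one and a finite fourth moment. Let $\chi\ge0$ be smooth, even, and supported on $\gamma/2\le|\xi|\le2\gamma$, with $\chi(\gamma)=1$. Let $u$ be the even Schwartz function with Fourier transform $\chi$. All moments of $u$ vanish. For a small fixed $c>0$, both $p_\pm=p\pm cu$ are therefore densities with variance one and finite fourth moments.

Put $m=d-1$, draw $v\in\mathbb R^m$ with independent entries from $p_+$ or from $p_-$, and let $z=v/|v|$. Then $\mathbb E|z-v/\sqrt m|=O(m^{-1/2})$. Take $n=\lfloor\gamma^2m/(16\log m)\rfloor$. Replacing $z$ by $v/\sqrt m$ changes the law of $\hat z$ by $O(\sqrt{n/m})=o(1)$ in total variation.

After this replacement, $\sqrt m\,\hat z$ has independent coordinates with densities $p_\pm*\phi_\sigma$. Here $\phi_\sigma$ is the Gaussian density of variance $\sigma^2=m/n$. By Cauchy–Schwarz and Plancherel, the $L^1(\mathbb R)$ norm of a function is at most a constant times the sum of the $L^2(\mathbb R)$ norms of its Fourier transform and of the derivative of that transform. Hence

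$$\int|u*\phi_\sigma|\le C(1+\sigma^2)\,e^{-\gamma^2\sigma^2/8}=O(m^{-2}\log m).$$

Summing over coordinates shows that the two laws of $\hat z$ are $o(1)$ apart in total variation.

The kernel $m^{-1}\sum_{i\le m}\cos(\gamma\sqrt m\,z_i)$ belongs to $\mathcal S_\gamma$. Under the two priors it converges in probability to constants that differ by $2c$. Likewise, $\|z\|_1/\sqrt d$ converges to $\int|t|\,p_\pm$. These two limits differ, because (12) gives

$$\int|t|\,u(t)\,dt=-\frac2\pi\int_0^\infty\frac{\chi(\xi)}{\xi^2}\,d\xi<0 .$$

For small $\epsilon$, an estimator of either kernel would distinguish the priors with constant advantage. Thus $N=\Omega(d/\log d)$ for both families. ∎

**Remark 1.** Rotation invariance cannot be dropped from Theorem 1. One fixed Laplacian kernel has an $O(1)$-bit sketch, given by stochastically rounded Fourier features. Recovering it from (2) takes $\Omega(d/\log d)$ bits, since the decoder would serve all of $\mathcal L$.

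**Remark 2.** Polynomial dependence on $L$ is also necessary. The Gaussian kernel $e^{-\gamma^2|z|^2/2}$ has an $O(1)$-bit sketch for each $\gamma\ge1$. Yet two points at distance $2/\gamma$ have identical sketches (2) with probability at least $1-k/\gamma$, although their kernel value is $e^{-2}$.

## 6 Discussions and Conclusions

The sketch that Li and Li (2021) reuse across bandwidths is, at fixed accuracy, within a constant factor of optimal for every rotation-invariant Lipschitz class. Its required size is determined by a Gaussian estimation problem. All shift-invariant kernels of bounded bandwidth can be served with $o(1)$ bits per coordinate, but no sketch saves more than a logarithmic factor.

Three questions remain open. We have not optimized the exponent of $\Lambda$, whose best value lies between 1 and 12. Our decoder estimates kernel entries, and does not produce a positive semidefinite feature map. Finally, we do not know whether a fast decoder for an arbitrary sketch always yields a fast decoder for QRPs.
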